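# How Much Does It Cost to Protect Every Copyrighted Work?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copyright regression, introduced by Chu, Song and Yang, keeps a model away from copyrighted data by adding the reciprocal of the loss on that data to the objective. Its notion of protection treats the copyrighted data as one pool, so it allows any single work to be reproduced exactly.

We study the price of keeping each of $k$ works above a loss threshold, when each work constrains $m$ directions in parameter space. With one reciprocal penalty per work and the best common weight, the worst-case price is $k^2$ for $m\le2$, $k^{5/3}$ for $m=3$, and $k^{3/2}$ for every $m\ge4$, up to logarithms. The penalty is far from optimal: for $m\ge128$, a polynomial-time algorithm pays only $k\,\mathrm{polylog}(k)$, and $k$ is necessary. This is a dimension-free plank theorem for real cylinders with the optimal exponent. The algorithm and the $\sqrt k$ gap both carry over to softmax regression.

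## 1 Introduction

A generative model can reproduce the copyrighted material it was trained on. Chu, Song and Yang [CSY23] call a regression model protected if its mean loss on the copyrighted data exceeds its mean loss on the other data by a margin. To create this margin, they add the penalty $\gamma/\ell_1(x)$, where $\ell_1$ is the total loss on the copyrighted data.

Infringement, however, concerns one work at a time, and a large total is compatible with zero loss on a particular work. This suggests a question:

*How much loss must a model accept to stay away from each of $k$ works, and does the reciprocal penalty achieve that amount?*

The works share parameters, so a move away from one work can land on another. We prove two results:

1. We determine the exponent of the price paid by the reciprocal penalty, for every work length $m$. It stops improving at $m=4$.
2. We determine the exponent of the optimal price for $m\ge128$, and attain it with an efficient algorithm. Up to logarithms, arbitrarily entangled works cost no more than orthogonal ones.

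| Work length | Price of the penalty | Previous bound on the optimal price | Optimal price |
|---|---|---|---|
| $m=1$ | $\widetilde\Theta(k^2)$ | $k^2$ | $\Theta(k^2)$ (classical) |
| $m=2$ | $\widetilde\Theta(k^2)$ | $k^2$ | open |
| $m=3$ | $\widetilde\Theta(k^{5/3})$ | $O(k^{5/3})$ | open |
| $4\le m\le127$ | $\widetilde\Theta(k^{3/2})$ | $O(k^{1+2/m})$ | open |
| $m\ge128$ | $\widetilde\Theta(k^{3/2})$ | $O(k^{1+2/m})$ | $\widetilde\Theta(k)$ |

The second result is the main technical contribution. Random noise protects most works, but a union bound over all of them loses a power of $k$. The Lovász local lemma does not apply directly, because generic subspaces all overlap. We show that two Gaussian steps split the unprotected works into small, almost orthogonal clusters, which can then be repaired separately. Section 4 describes both methods, and Sections 5 and 6 state the results.

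## 2 Related Work

Three lines of research are close to ours.

**Copyright Protection.** [VKB23] introduces near access-freeness, which compares a model with one trained without a given work. [WSH+24] evaluates takedown methods empirically. We keep the loss-based viewpoint and the penalty of [CSY23], but our proofs use none of its theorems.

**Planks and Cylinders.** In the language of Section 3, Bang's lemma [Ban51] gives price at most $k^2$. Ball's complex plank theorem [Bal01] gives price $k$ when the works are centered and their row spaces are complex lines for one common complex structure. For general real cylinders, [BL09] proves covering bounds that deteriorate with the ambient dimension. [Kad04] shows that the natural volume heuristic fails for $m=3$, and [AKP19, Section 8] discusses the covering problem further. The best dimension-free bound we know of is the smaller of Bang's bound and the union bound $O(k^{1+2/m})$. The strong polarization inequality [MO26] and its weighted form [GOP26] bound the minimum *value* of a sum of reciprocal losses. We use this bound, and determine how small one loss can be at the minimizer.

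**Shattering and Potentials.** The idea of breaking a random instance into small components, and the tree count that bounds their size, come from Beck [Bec91] and Alon [Alo91]. We control the weak overlaps between components with the Gaussian Brascamp–Lieb inequality [CDP15]. Our analysis of the penalty uses classical mean-value properties of Riesz kernels [Lan72]. Harmonic potentials were applied to training landscapes in [PSZ17].

## 3 Preliminary

Section 3.1 fixes notation, and Section 3.2 defines the price of protection.

### 3.1 Notations

We write $\|\cdot\|_2$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. A matrix $P$ is *row-orthonormal* if $PP^\top=I$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log k$. Hidden constants may depend on $m$, but never on the dimension $d$. Running times count real arithmetic operations, Gaussian samples and eigendecompositions.

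### 3.2 Problem Definition

**Definition 1 (Per-work protection).** A *$(k,m)$-instance* consists of row-orthonormal matrices $P_1,\dots,P_k\in\mathbb R^{m\times d}$ and centers $c_1,\dots,c_k\in\mathbb R^m$. The loss on work $j$ is
$$\ell_j(x):=\|P_jx-c_j\|_2^2 .$$
A parameter $x$ is *protecting* if $\ell_j(x)\ge1$ for all $j$. Its *price* is $\|x\|_2^2$.

This is whitened least squares in which all works have the same leverage. The unprotected fit is $x=0$, and the excess training loss is proportional to the price. Geometrically, we seek a short vector outside $k$ cylinders of radius one. Corollary 5 treats softmax models with arbitrary row blocks.

Three baselines are immediate:

- Orthogonal works with $c_j=0$ force price $k$.
- For $m=1$, overlapping intervals on a line force price $\Omega(k^2)$.
- A Gaussian on the span of all rows, with standard deviation $O(k^{1/m})$, achieves price $O(k^{1+2/m})$ by a union bound.

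## 4 Methodology: Protecting Each Work

Section 4.1 adapts the reciprocal penalty to many works. Section 4.2 presents our algorithm.

### 4.1 Per-Work Copyright Regression

**Definition 2.** For $\gamma>0$, let
$$L_\gamma(x):=0.5\|x\|_2^2+\gamma\sum_{j=1}^k\ell_j(x)^{-1},\qquad e_m:=\begin{cases}1&m\le2,\\ 2/3&m=3,\\ 1/2&m\ge4.\end{cases}$$

For one work with $c_1=0$, the minimizers have $\ell_1=\sqrt{2\gamma}$. This is the protection level that appears in [CSY23].

### 4.2 Thin, Shatter and Repair

By discarding rows, repeating works and restricting to the row span, we may assume $m=128$, $k\ge100$ and $d\le128k$. Put
$$\lambda:=12\sqrt{10\log k},\qquad K_t:=(10\lambda^3)^{2^t},\qquad S:=\sum_{j=1}^kP_j^\top P_j .$$
Let $H_0:=I$. For $t\ge1$, let $H_t$ project onto the eigenspaces of $S$ with eigenvalue above $K_t^{48}$.

The *level* of work $j$ is the largest $t$ such that $P_jH_tP_j^\top$ has at least $47$ eigenvalues $\ge1/2$. Since $\|S\|\le k$, all levels are at most $\log_2\log k$.

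A work of level $t$ has $47$ heavily shared directions, in which noise is cheap. It also has $82$ less shared directions, in which it can be repaired. Lemma 10 describes the latter by a matrix $Q_j$ and a center $z_j$.

**Algorithm 1.** Start at $x=0$. For $t=\lfloor\log_2\log k\rfloor,\dots,0$, set $K:=K_t$ and perform one round:

1. **Thin.** Draw $\xi_1\sim\mathcal N(0,K^{48}H_t)$. Let $U$ be the set of works of level $t$ with $\|P_j(x+\xi_1)-c_j\|_2<K^{23}$. Obtain $Q_j,z_j$ from Lemma 10 with $y=x+\xi_1$.
2. **Shatter.** Let $\Pi$ project onto the span of the rows of all $Q_j$ with $j\in U$. Draw $\xi_2\sim\mathcal N(0,K^{44}\Pi)$ and put $V:=\{j\in U:\|Q_j\xi_2-z_j\|_2<K^{17}\}$.
3. **Repair.** Call distinct $i,j\in U$ *adjacent* if $\|Q_iQ_j^\top\|_F^2>K^{-106}$. For each connected component $C$ of the graph induced on $V$, sample $\eta_C$ as in Lemma 12. Put $\xi_3:=\sum_C\epsilon_C\eta_C$ with independent random signs.
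4. Replace $x$ by $x+\xi_1+\xi_2+\xi_3$.

## 5 Optimization Properties of Objective Function $L_\gamma$

Our first result concerns exact global minimizers, so a better optimizer cannot improve on it.

**Theorem 3 (Price of the penalty, informal version of Theorem 18).** *Every global minimizer of $L_\gamma$ has price $O(k\sqrt\gamma)$ and keeps every work at loss $\Omega(\sqrt\gamma\,k^{-e_m})$. Hence a suitable $\gamma$ protects every work at price $O(k^{1+e_m})$. On some instances, every protecting global minimizer, for every $\gamma$, has price $\widetilde\Omega(k^{1+e_m})$.*

The proof is in Appendix C. The exponent freezes at $m=4$, the dimension in which $\|g\|_2^{-2}$ is harmonic.

## 6 Copyright Protection Guarantees

Section 6.1 gives the optimal price. Section 6.2 transfers the results to softmax regression.

### 6.1 Nearly Linear Price

**Theorem 4 (Optimal price, informal version of Theorem 14).** *For every $(k,m)$-instance with $m\ge128$, a protecting parameter of price $O(k\log^{34}k)$ can be found in expected polynomial time.*

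The proof is in Appendix B. In geometric terms, if $k$ cylinders $\{x:\|P_jx-c_j\|_2<r\}$ with $m\ge128$ cover the unit ball of any $\mathbb R^d$, then $kr^2=\Omega(\log^{-34}k)$.

### 6.2 Softmax Regression

As in [CSY23], let $f(x):=\langle\exp(Ax),\mathbf 1_n\rangle^{-1}\exp(Ax)$ and
$$F(x):=0.5\|f(x)-b\|_2^2+0.5\|WAx\|_2^2,$$
where $W$ is diagonal. The works are disjoint sets of rows $I_1,\dots,I_k$, with losses $\ell_j^{\rm sm}(x):=\|(f(x)-b)_{I_j}\|_2^2$. Call $x$ *$\tau$-protecting* if all these losses are at least $\tau$. Let $\overline A_j$ be the block $A_{I_j}$ with its mean row subtracted from each row.

**Corollary 5.**

- *Part 1. Suppose that $b_i\ge\beta>0$ on every work, that the $128$th largest singular value of every $\overline A_j$ is at least $s>0$, and that $0<\tau\le\beta^2/4$. From any $x_0$, we can find in expected polynomial time a $\tau$-protecting $x$ with*
$$\|x-x_0\|_2^2=O(k\log^{34}k)\cdot\tau/(\beta s)^2 .$$
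- *Part 2. For fixed $m\ge128$ and large $k$, there are a softmax instance with $k$ works of $m$ rows and a threshold $\tau$ with the following property. For every $\gamma>0$, each $\tau$-protecting global minimizer of $F+\gamma\sum_j1/\ell_j^{\rm sm}$ has excess loss $F-\min F$ that is $\widetilde\Omega(\sqrt k)$ times that of the best $\tau$-protecting parameter.*

The proof is in Appendix D. Part 1 needs neither a ridge term nor a linear approximation of the softmax.

## 7 Conclusion

The reciprocal penalty pays $\widetilde\Theta(k^{3/2})$ in the worst case to protect $k$ works of any fixed length $m\ge4$. For $m\ge128$, the optimal price is $\widetilde\Theta(k)$ and is efficiently attainable.

These results are asymptotic, and we have not optimized the numbers $128$ and $34$. We leave open the optimal exponent for $2\le m\le127$, and whether the logarithms in Theorem 4 can be removed.

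# Appendix

**Road map.** Appendix A lists our tools. Appendix B analyzes Algorithm 1. Appendix C analyzes the reciprocal penalty. Appendix D treats softmax regression.

## A Preliminary

**Fact 6 ([Pin94, Theorem 3.5]).** *For vectors $v_i$ in a Euclidean space, independent random signs $\epsilon_i$ and $u>0$,*
$$\Pr\Big[\big\|\sum_i\epsilon_iv_i\big\|_2>u\big(\sum_i\|v_i\|_2^2\big)^{1/2}\Big]\le2e^{-u^2/2}.$$

By the central limit theorem, the same holds for standard Gaussian $\epsilon_i$. We always take $u=\lambda/12$, so each use fails with probability at most $2k^{-5}$.

**Fact 7.** *Let $Y_1,\dots,Y_T\in\mathbb R^r$, with $r\ge2$, be jointly Gaussian with any mean and with joint covariance $\succeq0.5\mu^2I$. Then $\Pr[\|Y_i\|_2<\delta\mu\text{ for all }i]\le\delta^{rT}$.*

*Proof.* The joint density is at most $(\pi\mu^2)^{-rT/2}$. Each ball has volume at most $\pi^{r/2}(\delta\mu)^r$. ∎

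**Fact 8 ([CDP15, Theorem 1(i)]).** *Let $Q_j$ be row-orthonormal with $\sum_jQ_j^\top Q_j\preceq DI$, and let $Z$ be a standard Gaussian vector. For nonnegative measurable functions $f_j$,*
$$\mathbb E\prod_jf_j(Q_jZ)\le\prod_j\big(\mathbb E f_j(Q_jZ)^D\big)^{1/D}.$$

**Fact 9 ([GOP26, Theorem 1]).** *For finitely many unit vectors $v_j$ in a real Hilbert space and positive weights $p_j$ with sum one, some unit vector $u$ satisfies $\sum_jp_j^2/\langle v_j,u\rangle^2\le1$.*

## B Nearly Linear Price

We use the notation of Section 4.2. Appendices B.1–B.3 study a fixed round $t$, with $K=K_t$. Appendix B.4 combines the rounds. Note that $K\ge10\lambda^3\ge e^{15}$.

### B.1 Repair Directions

**Lemma 10.** *Each work $j$ of level $t$ has a row-orthonormal $Q_j\in\mathbb R^{82\times d}$, with rows in $\ker H_{t+1}$, such that:*

- *Part 1. Summing over the works of level $t$, $\sum_jQ_j^\top Q_j\preceq2K^{96}I$.*
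- *Part 2. For every $y\in\mathbb R^d$ we can compute $z_j\in\mathbb R^{82}$ with*
$$\|P_j(y+\xi)-c_j\|_2\ge\|Q_j\xi-z_j\|_2/\sqrt2\qquad\text{for all }\xi\in\ker H_{t+1}.$$

*Proof.* Let $G:=I-H_{t+1}$. At most $46$ eigenvalues of $P_jH_{t+1}P_j^\top$ are $\ge1/2$. So at least $82$ singular values of $P_jG$ exceed $1/\sqrt2$. The top $82$ singular triples give
$$O_jP_jG=\Sigma_jQ_j,$$
where $O_j,Q_j$ are row-orthonormal and $\Sigma_j\succeq I/\sqrt2$ is diagonal.

**Proof of Part 1.** We have $Q_j^\top Q_j\preceq2GP_j^\top P_jG$. Sum over $j$ and use $GSG\preceq K_{t+1}^{48}I=K^{96}I$.

**Proof of Part 2.** With $z_j:=\Sigma_j^{-1}O_j(c_j-P_jy)$, we have $O_j(P_j(y+\xi)-c_j)=\Sigma_j(Q_j\xi-z_j)$. ∎

### B.2 Shattering

Condition on $\xi_1$, which fixes $U$. Let $\mathcal M$ consist of all $P_i$ with $i\in[k]$ and all $Q_i$ with $i\in U$, so $|\mathcal M|\le2k$. For $M\in\mathcal M$, define
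$$w_j(M):=\|MQ_j^\top\|_F^2,\qquad \mathrm{Nb}(M):=\{j\in U:w_j(M)>K^{-106}\}.$$
Part 1 of Lemma 10 gives
$$\sum_{j\in U}w_j(M)\le256K^{96}\le K^{97},\qquad|\mathrm{Nb}(M)|\le K^{203}.\tag{1}$$
The set $\mathrm{Nb}(Q_i)$ consists of $i$ and the works adjacent to it. Put $T:=\lceil\log k\rceil\le K$.

**Lemma 11.** *With probability at least $1-k^{-2}$ over $\xi_2$, all of the following hold:*

- *Part 1. Every component of $V$ has at most $K^{204}$ works.*
- *Part 2. For every $M\in\mathcal M$, the set $\mathrm{Nb}(M)$ meets fewer than $T$ components.*
- *Part 3. For every $M\in\mathcal M$, $\sum_{j\in V\setminus\mathrm{Nb}(M)}w_j(M)\le K^{-8}$.*

*Proof.* Take $T$ distinct, pairwise nonadjacent works in $U$. The joint covariance of their vectors $Q_j\xi_2$ has blocks $K^{44}Q_iQ_j^\top$, and $\|Q_iQ_j^\top\|\le K^{-53}$ for $i\ne j$. It is therefore at least $K^{44}(1-TK^{-53})I\succeq0.5K^{44}I$. Fact 7, with $r=82$ and $\delta=K^{-5}$, gives
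$$\Pr[\text{all }T\text{ works lie in }V]\le K^{-410T}.\tag{2}$$
Likewise, $\Pr[j\in V]\le K^{-410}$ for each $j\in U$.

**Proof of Part 1.** Suppose that a component $C$ has more than $K^{204}$ works, and pick $j_1\in C$. Given $j_1,\dots,j_s$ with $s<T$, the union of their sets $\mathrm{Nb}(Q_{j_i})$ does not cover $C$, by (1). Since $C$ is connected, some $j_{s+1}\in C$ lies outside this union and is adjacent to a member of it.

We obtain $T$ distinct, pairwise nonadjacent works in $V$. Each one after the first is at graph distance two in $U$ from an earlier one. There are at most $k(TK^{406})^{T-1}\le kK^{407T}$ such sequences in $U$. By (2), Part 1 fails with probability at most $kK^{-3T}$.

**Proof of Part 2.** Works from different components are nonadjacent. By (1) and (2), the failure probability is at most $2kK^{203T}K^{-410T}$.

**Proof of Part 3.** Fix $M$, and let $X$ be the sum in question. Put $D:=2K^{96}$ and $\theta:=K^{10}/2$, so that $D\theta w_j(M)\le1$ for $j\in U\setminus\mathrm{Nb}(M)$. Then
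$$\begin{aligned}
\mathbb Ee^{\theta X}
&\le\prod_{j\in U\setminus\mathrm{Nb}(M)}\Big(1+K^{-410}\big(e^{D\theta w_j(M)}-1\big)\Big)^{1/D}\\
&\le\exp\Big(2K^{-410}\theta\sum_{j\in U}w_j(M)\Big)\\
&\le2,
\end{aligned}$$
where the first step is Fact 8, the second uses $e^a-1\le2a$ on $[0,1]$, and the third uses (1). Hence $\Pr[X>K^{-8}]\le2e^{-K^2/2}$. Take a union bound over $M$.

Since $K^{-T}\le k^{-15}$, the three failure probabilities sum to less than $k^{-2}$. ∎

### B.3 Repair

For a component $C$, put $S_C:=\sum_{j\in C}Q_j^\top Q_j$ and $\Gamma_C:=I-(I+S_C)^{-1}$. Then
$$\Gamma_C\preceq I,\qquad\Gamma_C\preceq S_C,\qquad\Gamma_C\succeq0.5\,Q_j^\top Q_j\quad(j\in C).\tag{3}$$
The last inequality holds because inversion reverses the semidefinite order. The range of $\Gamma_C$ lies in $\ker H_{t+1}$.

**Lemma 12.** *Suppose that the conclusions of Lemma 11 hold. For each component $C$, draw $\eta_C\sim\mathcal N(0,K^{32}\Gamma_C)$ until both of the following hold:*

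- *(a) $\|Q_j(\xi_2\pm\eta_C)-z_j\|_2\ge K^{13}$ for all $j\in C$ and both signs.*
- *(b) $\|M\eta_C\|_2^2\le\lambda^2K^{32}\operatorname{tr}(M\Gamma_CM^\top)$ for all $M\in\mathcal M\cup\{I\}$.*

*Each draw succeeds with probability at least $1/2$. With probability at least $1-k^{-3}$ over the signs $\epsilon_C$:*

- *Part 1. $\|M\xi_3\|_2\le\lambda^3K^{16}$ for all $M\in\mathcal M$, and $\|\xi_3\|_2^2\le82\lambda^4K^{32}|U|$.*
- *Part 2. $\|Q_j(\xi_2+\xi_3)-z_j\|_2\ge0.9K^{13}$ for all $j\in V$.*

*Proof.* By (3) and Fact 7 with $\delta=K^{-3}$, condition (a) fails with probability at most $2K^{204}K^{-246}$. By Fact 6, condition (b) fails with probability at most $2(2k+1)k^{-5}$. Now fix the accepted vectors.

**Proof of Part 1.** Let $M\in\mathcal M$. Use $\Gamma_C\preceq I$ for the components that meet $\mathrm{Nb}(M)$, and $\Gamma_C\preceq S_C$ for the others. Parts 2 and 3 of Lemma 11 give
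$$\sum_C\operatorname{tr}(M\Gamma_CM^\top)\le128T+K^{-8}\le\lambda^2 .$$
Also $\sum_C\operatorname{tr}\Gamma_C\le82|U|$. Both claims follow from (b) and Fact 6.

**Proof of Part 2.** Let $j$ lie in the component $C_0$. No other component meets $\mathrm{Nb}(Q_j)$, so
$$\sum_{C\ne C_0}\operatorname{tr}(Q_j\Gamma_CQ_j^\top)\le K^{-8}.$$
By (b) and Fact 6,
$$\Big\|Q_j\sum_{C\ne C_0}\epsilon_C\eta_C\Big\|_2\le\lambda^2K^{12}\le0.1K^{13}.$$
Combine this with (a), which covers either value of $\epsilon_{C_0}$.

The two parts use Fact 6 at most $3k+1$ times, which gives the stated probability. ∎

### B.4 Main Result

**Lemma 13.** *From any starting point $x$, with probability at least $1-K^{-1}-2k^{-2}$, the increment $\xi:=\xi_1+\xi_2+\xi_3$ of round $t$ satisfies:*

- *Part 1. $\|P_j(x+\xi)-c_j\|_2\ge K^{13}/2$ for every work $j$ of level $t$.*
- *Part 2. $\|P_i\xi\|_2\le2\lambda K^{24}$ for every $i\in[k]$.*
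- *Part 3. $\|\xi\|_2\le2\lambda\sqrt k$ if $t\ge1$, and $\|\xi\|_2\le2\lambda K^{24}\sqrt k$ if $t=0$.*

*Proof.* Let $j$ have level $t$. Project its residual onto the top $47$ eigenvectors of $P_jH_tP_j^\top$. Fact 7, with $\mu=K^{24}$ and $\delta=K^{-1}$, gives $\Pr[j\in U]\le K^{-47}$. By Markov's inequality, $|U|\le kK^{-46}$ except with probability $K^{-1}$.

By at most $4k+2$ uses of Fact 6, we also have, for all $M\in\mathcal M$,
$$\|M\xi_1\|_2\le\lambda K^{24},\qquad\|M\xi_2\|_2\le\lambda K^{22},$$
$$\|\xi_1\|_2\le\tfrac\lambda{12}K^{24}\sqrt{\operatorname{rank}H_t},\qquad\|\xi_2\|_2\le\lambda K^{22}\sqrt{|U|}.$$
These events and those of Lemmas 11 and 12 hold together with the stated probability.

**Proof of Part 1.** Note that $\xi_2+\xi_3\in\ker H_{t+1}$. There are three cases.

- If $j\notin U$, the distance is at least $K^{23}-\lambda K^{22}-\lambda^3K^{16}$.
- If $j\in U\setminus V$, it is at least $(K^{17}-\lambda^3K^{16})/\sqrt2$, by Lemma 10.
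- If $j\in V$, it is at least $0.9K^{13}/\sqrt2$, by Lemmas 10 and 12.

Each bound exceeds $K^{13}/2$, because $K\ge10\lambda^3$.

**Proof of Part 2.** Add the three bounds $\lambda K^{24}$, $\lambda K^{22}$ and $\lambda^3K^{16}$.

**Proof of Part 3.** The bound on $|U|$ gives $\|\xi_2\|_2,\|\xi_3\|_2\le\sqrt k$. Since $\operatorname{tr}S=128k$, we have $\operatorname{rank}H_t\le128kK^{-48}$ for $t\ge1$. Also $\operatorname{rank}H_0\le128k$. Substitute these into the bound on $\|\xi_1\|_2$. ∎

**Theorem 14 (Formal version of Theorem 4).** *There are an absolute constant $C$ and a randomized algorithm with the following guarantee. Given a $(k,m)$-instance with $k\ge2$ and $m\ge128$, it runs in expected time $\mathrm{poly}(k,m,d)$ and returns a protecting parameter of price at most $Ck\log^{34}k$.*

*Proof.* Multiply all centers by $\kappa:=K_0^{13}/4$ and run Algorithm 1. The failure probabilities in Lemma 13 sum to less than $1/2$ over all rounds. Every event used above can be checked as the algorithm runs, and we restart when one fails.

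After round $t$, a work of level $t$ is at distance at least $K_t^{13}/2$ from its center. If $t\ge1$, the later rounds change this distance by at most
$$\sum_{s<t}2\lambda K_s^{24}\le4\lambda K_{t-1}^{24}=4\lambda K_t^{12}\le K_t^{13}/4 .$$
So every final distance is at least $\kappa$.

Part 3 of Lemma 13 gives $\|x\|_2\le3\lambda K_0^{24}\sqrt k$. Hence $x/\kappa$ is protecting for the original centers. Its price is at most
$$144\lambda^2K_0^{22}k=O(\lambda^{68}k)=O(k\log^{34}k).\qquad∎$$

## C Price of the Reciprocal Penalty

Appendix C.1 proves the guarantees, Appendix C.2 builds a trap for the minimizer, and Appendix C.3 concludes.

Global minimizers exist because $L_\gamma$ is coercive and lower semicontinuous. We use the following *scaling rule*. Multiplying $x$ and all centers by $a>0$, and $\gamma$ by $a^4$, multiplies the objective and all losses by $a^2$.

### C.1 Lower Bound on the Loss of Each Work

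**Lemma 15.** *Every $(k,m)$-instance has $\min L_1\le6k$.*

*Proof.* Let $a_j$ be the first row of $P_j$, and let $\alpha_j$ be the first entry of $c_j$. Apply Fact 9 in $\mathbb R^{d+1}$ to the last coordinate vector, with weight $1/2$, and to the normalizations $v_j$ of $(a_j,-\alpha_j/\sqrt k)$, with weights $1/(2k)$.

The resulting unit vector $u=(u',u_0)$ has $|u_0|\ge1/2$ and $\sum_j\langle v_j,u\rangle^{-2}\le4k^2$. Put $x:=\sqrt k\,u'/u_0$. Then $\|x\|_2^2\le4k$ and $|\langle a_j,x\rangle-\alpha_j|\ge\sqrt k\,|\langle v_j,u\rangle|$. So $L_1(x)\le2k+4k$. ∎

**Lemma 16.** *Every global minimizer $x^*$ of $L_1$ has $\ell_j(x^*)\ge k^{-e_m}/6$ for all $j$.*

*Proof.* Write $\ell_i:=\ell_i(x^*)$. For $m\le2$, Lemma 15 gives $1/\ell_j\le6k$.

For $m\ge3$, $g\in\mathbb R^m$, $v>0$ and $Y\sim\mathcal N(0,vI_m)$, we have
$$\mathbb E\|g+Y\|_2^{-2}=\int_0^{1/(2v)}(1-2vs)^{m/2-2}e^{-s\|g\|_2^2}\,\mathrm ds.\tag{4}$$
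To see this, write $\|y\|_2^{-2}=\int_0^\infty e^{-a\|y\|_2^2}\,\mathrm da$, take the Gaussian expectation, and substitute $s=a/(1+2av)$.

Let $Z$ be a standard Gaussian on the span of all rows. Then $\mathbb E\|Z\|_2^2\le mk$, and $P_iZ\sim\mathcal N(0,I_m)$ for every $i$.

**Case $m\ge4$.** The right side of (4) is at most $\|g\|_2^{-2}$, and also at most $1/((m-2)v)$. Expand $L_1(x^*)\le\mathbb EL_1(x^*+\sqrt vZ)$, using the first bound for $i\ne j$ and the second for $j$. This gives
$$\frac1{\ell_j}\le\frac{vmk}2+\frac1{(m-2)v}.$$
Optimizing $v$ yields $1/\ell_j\le\sqrt{2mk/(m-2)}\le2\sqrt k$.

**Case $m=3$.** We use the Cauchy perturbation $\xi:=tZ/|\zeta|$, where $t>0$ and $\zeta\sim\mathcal N(0,1)$ is independent of $Z$. The substitution $w^2=\zeta^2-2t^2s$ shows that
$$\mathbb E\big[(1-2t^2s/\zeta^2)^{-1/2}\,\mathbf 1\{\zeta^2>2t^2s\}\big]=e^{-t^2s}.$$
So (4) gives $\mathbb E[\ell_i(x^*+\xi)^{-1}]=1/(\ell_i+t^2)$ for every $i$.

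The vector $\xi$ has infinite variance, so we truncate. By Lemma 15, every $y$ satisfies
$$L_1(x^*)\le\min\{0.5\|y\|_2^2,6k\}+\sum_i\ell_i(y)^{-1}.$$
By concavity, the average of the first term over $y=x^*\pm\xi$ is at most $0.5\|x^*\|_2^2+\min\{0.5\|\xi\|_2^2,6k\}$. Taking expectations,
$$\frac1{\ell_j}-\frac1{\ell_j+t^2}\le\mathbb E\min\{0.5\|\xi\|_2^2,6k\}\le\int_0^\infty\min\Big\{\frac{3kt^2}{2s^2},6k\Big\}\,\mathrm ds=6kt,$$
where the first step drops the nonnegative terms with $i\ne j$. The second step uses Jensen's inequality in $Z$ and the fact that $|\zeta|$ has density at most one.

Taking $t^2=\ell_j$ gives $\ell_j\ge(12k)^{-2/3}\ge k^{-2/3}/6$. ∎

### C.2 Trapping the Minimizer

**Lemma 17.** *For fixed $m$ and large $k$, there is an instance with at most $k$ works of length $m$ such that, for every $\gamma\in[1,2]$, every global minimizer of $L_\gamma$ has $\min_j\ell_j=\widetilde O(k^{-e_m})$.*

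*Proof.* By Lemma 15 and the scaling rule, minimizers have norm at most $R:=5\sqrt k$. For $m=1$, take $d=1$ and $k$ equally spaced centers in $[-R,R]$, including the endpoints. Some loss is then $O(1/k)$. From now on, let $m\ge2$.

**Step 1: guard works.** The parameter has a shared block $u\in\mathbb R^m$. A *guard* is a work with its own private block $y\in\mathbb R^m$ and with residual
$$(\rho u_a+\theta y_1\pm\Lambda,\ y_2,\dots,y_m),\qquad\theta:=\sqrt{1-\rho^2},\quad\Lambda:=200\log R,$$
where $a\in[m]$ and $\rho\in(0,1]$. Its rows are orthonormal. After minimizing over $y$, it contributes $\phi_\rho(\rho u_a\pm\Lambda)$ to the objective, where
$$\phi_\rho(v):=\min_y\Big\{0.5\|y\|_2^2+\frac\gamma{(v+\theta y_1)^2+y_2^2+\dots+y_m^2}\Big\}.$$
This function is even and nonnegative, and it has three further properties.

(i) We have $\phi_\rho(v)\le2/v^2$, by taking $y=0$.

(ii) We have $\phi_\rho(v)\ge1/9$ for $|v|\le2$. Indeed, either $\|y\|_2\ge1$, or the residual has norm at most $3$.

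(iii) If $v\pm\delta\ge2$, then $0\le\phi_\rho(v+\delta)+\phi_\rho(v-\delta)-2\phi_\rho(v)\le\delta^2$.

To prove (iii), let $v\ge2$. Replacing $y_1$ by $|y_1|$ does not increase the cost. For $w\ge2$, the function $s\mapsto s/2+\gamma/(w^2+s)$ increases on $s\ge0$, so we may set $y_2=\dots=y_m=0$. Thus
$$\phi_\rho(v)=\min_{y_1\ge0}\{0.5y_1^2+\gamma(v+\theta y_1)^{-2}\}.$$
This is a partial minimum of a jointly convex function, so it is convex. For the upper bound, reuse the optimal $y_1$ for $v$ at $v\pm\delta$, and note that $6\gamma w^{-4}\le1$ for $w\ge2$.

**Step 2: a well.** Put $q:=\lceil2\Lambda\log R\rceil$ and $\rho_i:=(1+1/\Lambda)^{-i}$, so that $\rho_q\le1/R$. Define
$$h(t):=\sum_{i=0}^q\big(\phi_{\rho_i}(\Lambda+\rho_it)+\phi_{\rho_i}(\Lambda-\rho_it)\big).$$
We claim that
$$\begin{aligned}h(t)-h(0)&\ge\Lambda^{-4}\min\{t^2,1\}&&\text{for }|t|\le R,\\ h(t)-h(0)&\le(q+1)t^2&&\text{for }|t|\le1.\end{aligned}\tag{5}$$

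If $|t|\le\Lambda-2$, then by (iii) each summand exceeds its value at zero by an amount in $[0,t^2]$. For $i=0$ we have $\phi_1(v)=\gamma/v^2$ on $v\ge2$, so that amount is at least $6t^2/\Lambda^4$.

If $\Lambda-2\le|t|\le R$, take the first $i$ with $\rho_i|t|\le\Lambda$. It satisfies $\rho_i|t|\ge\Lambda-2$, so $h(t)\ge1/9$ by (ii). By (i), $h(0)\le4(q+1)/\Lambda^2\le1/18$. This proves (5).

**Step 3: targets inside the well.** Take $N:=\lfloor k/(4m(q+1))\rfloor$ guards for each coordinate $a$, each $\rho_i$ and each sign. This uses at most $k/2$ works. Add *targets* with residuals $u-c$, for $c$ in a set $\mathcal C$ chosen below.

The shared block $u^*$ of a global minimizer minimizes
$$\Phi(u):=0.5\|u\|_2^2+N\sum_{a=1}^m(h(u_a)-h(0))+\gamma\sum_{c\in\mathcal C}\|u-c\|_2^{-2}.$$
Put $\nu:=N/\Lambda^4=\widetilde\Omega(k)$. Since $\|u^*\|_2\le R$, (5) gives
$$\nu\min\{\|u^*\|_\infty^2,1\}\le\Phi(u^*).\tag{6}$$

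For $m\ge4$, take $\mathcal C=\{0\}$. By (5), the value of $\Phi$ at $(N^{-1/4},0,\dots,0)$ is at most $(q+4)\sqrt N$, which is less than $\nu$ for large $k$. So (6) bounds the loss of the target by
$$\|u^*\|_2^2\le m(q+4)\sqrt N/\nu=\widetilde O(k^{-1/2}).$$

For $m\in\{2,3\}$, put $J:=\lfloor(\nu/\log^2k)^{1/m}\rfloor$. Tile $[-1,1]^m$ by cubes of side $1/J$, and let $\mathcal C$ be their centers. For large $k$, we have $|\mathcal C|\le k/2$ and
$$\Phi(0)\le2J^2\sum_{\substack{z\in(\mathbb Z+1/2)^m\\ \|z\|_\infty<J}}\|z\|_2^{-2}=O(J^m\log J)<\nu .$$
By (6), $u^*\in[-1,1]^m$. So some target has loss at most $m/(4J^2)=\widetilde O(k^{-2/m})$. ∎

### C.3 Main Result

**Theorem 18 (Formal version of Theorem 3).**

- *Part 1. For every $(k,m)$-instance and every $\gamma>0$, each global minimizer $x^*$ of $L_\gamma$ satisfies*
$$\|x^*\|_2^2\le12k\sqrt\gamma,\qquad\min_j\ell_j(x^*)\ge\sqrt\gamma\,k^{-e_m}/6 .$$
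*In particular, for $\gamma=36k^{2e_m}$ it is protecting and has price at most $72k^{1+e_m}$.*
- *Part 2. For fixed $m$ and large $k$, there is a $(k,m)$-instance on which, for every $\gamma>0$, each protecting global minimizer of $L_\gamma$ has price $\widetilde\Omega(k^{1+e_m})$.*

*Proof.* **Proof of Part 1.** Apply the scaling rule to Lemmas 15 and 16.

**Proof of Part 2.** For each integer $i$ with $-1\le i\le\lceil2\log_2k\rceil$, take an instance from Lemma 17 with size parameter $\Theta(k/\log k)$, and multiply its centers by $2^{i/4}$. Choose the size so that these blocks use at most $k/2$ works in total. Fill up to $k$ works with *isolated* works of center zero. Put all blocks and isolated works on disjoint coordinates, so that the objective separates.

At a minimizer, every isolated work has loss $\sqrt{2\gamma}$. A protecting minimizer therefore requires $\gamma\ge1/2$, and its price is at least $0.5k\sqrt{2\gamma}$. It remains to show that $\sqrt\gamma=\widetilde\Omega(k^{e_m})$.

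This is immediate if $\gamma>k^2$. Otherwise $\gamma\in[2^i,2^{i+1}]$ for one of the chosen $i$. By the scaling rule, block $i$ contains a work of loss $\sqrt\gamma\cdot\widetilde O(k^{-e_m})$, and this loss must be at least one. ∎

## D Softmax Regression

This appendix proves Corollary 5.

**Proof of Part 1.** Let $E_j$ be the projection that subtracts the mean from a vector indexed by $I_j$. It removes the softmax normalizer exactly:
$$E_j\log f(x)_{I_j}=\overline A_jx .$$
Suppose that $\ell_j^{\rm sm}(x)<\tau$. Then $f(x)_i\ge\beta/2$ for all $i\in I_j$. Since the logarithm is $(2/\beta)$-Lipschitz on $[\beta/2,\infty)$,
$$\|\overline A_jx-E_j\log b_{I_j}\|_2<2\sqrt\tau/\beta.\tag{7}$$

Let the rows of $P_j$ be the top $128$ right singular vectors of $\overline A_j$. As in Lemma 10, the left side of (7) is at least $s\|P_j(x-x_0)-c_j\|_2$ for a computable $c_j$ that does not depend on $x$. Theorem 14, rescaled to radius $2\sqrt\tau/(\beta s)$, finds an $x$ within the claimed distance for which (7) fails for every $j$. ∎

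**Proof of Part 2.** Take the instance from Part 2 of Theorem 18. Choose $\Psi=\widetilde\Omega(k^{3/2})$ so that all its protecting global minimizers, for all $\gamma$, have price above $\Psi$. Let $S:=\sum_jP_j^\top P_j\preceq kI$.

Form an $n\times d$ matrix $B$ by stacking all $P_j$, the matrix $(kI-S)^{1/2}$, the negatives of all these rows, and one zero row. Work $j$ consists of the rows $P_j$. Let $c\in\mathbb R^n$ equal $c_j$ on both $P_j$ and $-P_j$, and zero on the square-root rows. Choose its last entry so that its entries sum to zero. Then
$$B^\top B=2kI,\qquad B^\top\mathbf 1_n=0,\qquad B^\top c=0 .$$

Set $A:=\varepsilon B$, $b:=(\mathbf 1_n+\varepsilon c)/n$, $W:=I/n$ and $\tau:=(\varepsilon/n)^2$. As $\varepsilon\to0$, we have $(n/\varepsilon)(f(x)-b)\to Bx-c$ uniformly on bounded sets. In the same sense,
$$F(x)/\tau\to2k\|x\|_2^2+0.5\|c\|_2^2,\qquad\ell_j^{\rm sm}(x)/\tau\to\ell_j(x).$$
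Moreover $F(x)/\tau\ge k\|x\|_2^2$ for every $\varepsilon$, so $\min F/\tau\to0.5\|c\|_2^2$. After dividing by $\tau$ and renaming the weight, the penalized objective is
$$F/\tau+4k\gamma\sum_j\tau/\ell_j^{\rm sm}.$$

Suppose that, along a sequence $\varepsilon\to0$, there are weights $\gamma_\varepsilon$ with $\tau$-protecting global minimizers $x_\varepsilon$ of excess loss at most $2k\tau\Psi$. These minimizers are bounded. Pass to a subsequence with $x_\varepsilon\to x$ and $\gamma_\varepsilon\to\gamma\in[0,\infty]$. Then $x$ is protecting and $\|x\|_2^2\le\Psi$.

Compare $x_\varepsilon$ with any fixed $y$ at which all $\ell_j(y)>0$, and pass to the limit. Such $y$ are dense. There are three cases.

- If $0<\gamma<\infty$, then $x$ minimizes $L_\gamma$. This contradicts the choice of $\Psi$.
- If $\gamma=0$, then $x=0$, which does not protect the isolated works.
- If $\gamma=\infty$, then $x$ minimizes $\sum_j1/\ell_j$. This function is positive and has infimum zero, so it has no minimizer.

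Hence, for all small $\varepsilon$, every $\tau$-protecting global minimizer has excess loss above $2k\tau\Psi$.

On the other hand, Theorem 14, rescaled to radius two, gives an $x'$ with all $\ell_j(x')\ge4$ and $\|x'\|_2^2=\widetilde O(k)$. For small $\varepsilon$, this $x'$ is $\tau$-protecting and has excess loss $2k\tau\cdot\widetilde O(k)$. The ratio of the two excess losses is $\widetilde\Omega(\sqrt k)$. ∎
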